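\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{jacobi-polynomials}[theorem]{The classical Jacobi polynomials}
\newtheorem{jacobi-generator}[theorem]{The generator}
\newtheorem{jacobi-processes}[theorem]{The processes}
\numberwithin{equation}{section}

\title[The expected characteristic polynomial of Jacobi processes]{A short proof of Voit's formula
for the expected characteristic polynomial of Jacobi processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a Jacobi process with $N$ particles in $[-1,1]$ and parameters $\kappa>0$, $p,q>N-1$,
started at the zeros of the Jacobi polynomial $P_N^{(q-N,p-N)}$. By a theorem of Voit, its expected
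characteristic polynomial is the monic multiple of this polynomial at all times. We derive this
theorem from a count of degrees and the Jacobi differential equation. The proof needs no recursion
for elementary symmetric polynomials, no freezing limit, and no inverse heat equation.
We also recover Voit's martingales and Aomoto's formula for Jacobi ensembles.
\end{abstract}

\maketitle

\section{Introduction}

Let $N\ge1$ be an integer, $\kappa>0$, and $\alpha,\beta>-1$. The Jacobi ensemble with these parameters
is the probability measure on the alcove
$$A_N:=\{x\in\mathbb R^N:\ -1\le x_1\le\ldots\le x_N\le1\}$$
whose density is proportional to
\begin{equation}\label{weight}
w(x):=\prod_{i=1}^N(1-x_i)^{\kappa(\alpha+1)-1}(1+x_i)^{\kappa(\beta+1)-1}\prod_{i<j}|x_i-x_j|^{2\kappa}.
\end{equation}
Aomoto \cite{A} found that the mean of $\prod_i(y-x_i)$ under this measure is
$P_N^{(\alpha,\beta)}(y)/l_N$, where $P_N^{(\alpha,\beta)}$ is the Jacobi polynomial and $l_N$ its
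leading coefficient. The dynamic counterparts of these ensembles are the Jacobi processes
$(X_t)_{t\ge0}$ on $A_N$; see \cite{Dem, RR}. Voit \cite[Theorem 4.5]{V1} showed that if such a process starts
at the vector $z$ of ordered zeros of $P_N^{(\alpha,\beta)}$, then Aomoto's formula already holds at finite times:
\begin{equation}\label{intro-formula}
\mathbb E\Bigl(\prod_{i=1}^N(y-X_{t,i})\Bigr)=\frac1{l_N}P_N^{(\alpha,\beta)}(y)\qquad(t\ge0,\ y\in\mathbb R).
\end{equation}

The proof in \cite{V1} computes the It\^o differential of each elementary symmetric polynomial by means of four
combinatorial identities. It then builds martingales from a three-term recursion and enlarges the parameter range
by analytic continuation. The martingales show that, after a change of time, the expectations do not depend on $\kappa$.
They can therefore be evaluated in the frozen case $\kappa=\infty$, where $z$ is an equilibrium by a theorem of Stieltjes.
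R\"osler and Voit \cite{RV} carry out this program algebraically for other root systems.

A second route to (\ref{intro-formula}), the shortest we know of in the literature, uses an inverse Jacobi heat
equation which has $P_N^{(\alpha,\beta)}$ as a stationary solution. Voit \cite{V2} derives this equation for the
characteristic polynomial of the frozen system. Demni, Gilliers, and Hamdi \cite[Proposition 2]{DGH} derive it
directly for the expectation when $\kappa=1$, and refer to \cite{V1} for the independence of $\kappa$.
Both routes rest on an explicit computation of the action of the generator, either on the characteristic polynomial
or on its coefficients. See \cite[Section 2]{AV} for the two computations side by side in a related model.

The purpose of this note is to show that this action need not be computed. Let $L$ be the generator, and let $V$ be the
space of symmetric polynomials of degree at most one in each variable. Counting degrees gives $LV\subset V$,
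and the Jacobi differential equation gives $Lf(z)=0$ for $f\in V$. So the numbers $\mathbb Ef(X_t)-f(z)$, $f\in V$,
solve a finite homogeneous linear system of differential equations with initial value zero. This proves
(\ref{intro-formula}) for all parameters at once.

The facts which we combine are known. The inclusion $LV\subset V$ can be read off from the formula in
\cite[Lemma 3.1]{V1}, and it is remarked after Proposition 3.2 there that the second order part of $L$
vanishes on $V$. The vanishing of the drift at $z$, with the proof given below, is due to Stieltjes; see
\cite[Section 6.7]{S}. Linear equations for moments on finite-dimensional invariant spaces are the basic tool for polynomial
processes \cite{CKT}, and were used for Jacobi processes in \cite{As}. Our contribution is the direct passage from these
facts to (\ref{intro-formula}), together with the replacement of the computation by a degree count.
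No result of the papers \cite{V1, V2, RV, DGH} is used.

Section 2 fixes the setting, and Section 3 contains the whole proof of (\ref{intro-formula}). The last two sections are
complements on which this proof does not depend. In Section 4 we obtain the martingales of \cite{V1} and Aomoto's formula.
In Section 5 we check that the processes exist for all parameters in the theorem.

Concerning notation, we keep the interval $[-1,1]$ and the parameters $\kappa,p,q$ of \cite{V1}, and we quote that paper
with the numbering of its arXiv version. Throughout,
\begin{equation}\label{parameters}
\kappa\in\,]0,\infty[,\qquad p,q>N-1,\qquad \alpha:=q-N>-1,\qquad\beta:=p-N>-1.
\end{equation}
Thus $\beta$ is a parameter of the Jacobi polynomial, and the Dyson index is $2\kappa$.

\section{Jacobi polynomials and Jacobi processes}

\begin{jacobi-polynomials}
We need the following facts on $P:=P_N^{(\alpha,\beta)}$; see (4.2.1), (4.21.2), (4.21.6), and Theorem 3.3.1 of \cite{S}.
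With $\tau(y):=\beta-\alpha-(\alpha+\beta+2)y$,
\begin{equation}\label{jacobi-ode}
(1-y^2)P''(y)+\tau(y)P'(y)+N(N+\alpha+\beta+1)P(y)=0.
\end{equation}
Explicitly,
\begin{equation}\label{jacobi-sum}
P(y)=\sum_{l=0}^N\binom Nl\frac{(N+\alpha+\beta+1)_l(\alpha+l+1)_{N-l}}{N!\,2^l}\,(y-1)^l,
\end{equation}
and the leading coefficient is $l_N=2^{-N}\binom{2N+\alpha+\beta}{N}$.
The zeros $z_1<\ldots<z_N$ of $P$ are simple and lie in $]-1,1[$. We put $z:=(z_1,\ldots,z_N)$.
\end{jacobi-polynomials}

\begin{jacobi-generator}
The stochastic differential equation of \cite{Dem, V1} reads
\begin{equation}\label{sde}
dX_{t,i}=\sqrt{2(1-X_{t,i}^2)}\,dB_{t,i}+\kappa\,b_i(X_t)\,dt\qquad(i=1,\ldots,N),
\end{equation}
where $(B_t)_{t\ge0}$ is a Brownian motion in $\mathbb R^N$ and
$$b_i(x):=\tau(x_i)+2(1-x_i^2)\sum_{j:\,j\ne i}\frac1{x_i-x_j}.$$
For the comparison with \cite{V1}, note that $\tau(y)=p-q+(2(N-1)-p-q)y$. The generator is
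$$L:=\sum_{i=1}^N(1-x_i^2)\partial_i^2+\kappa H,\qquad H:=\sum_{i=1}^Nb_i(x)\partial_i.$$
Grouping the terms $(i,j)$ and $(j,i)$, we have
\begin{equation}\label{pairs}
Hf=\sum_i\tau(x_i)\partial_if+2\sum_{i<j}D_{ij}f,\qquad
D_{ij}f:=\frac{(1-x_i^2)\partial_if-(1-x_j^2)\partial_jf}{x_i-x_j}.
\end{equation}
If $f$ is a symmetric polynomial, then the numerator of $D_{ij}f$ vanishes for $x_i=x_j$, and so $D_{ij}f$ is a polynomial.
As $H$ and $L$ commute with permutations, $Hf$ and $Lf$ are then symmetric polynomials. Their total degree is at most that of $f$.
\end{jacobi-generator}

\begin{jacobi-processes}
By a \emph{Jacobi process} with parameters $\kappa,p,q$ we mean an adapted c\`adl\`ag process $(X_t)_{t\ge0}$ in $A_N$ such that
\begin{equation}\label{dynkin}
M_t^f:=f(X_t)-f(X_0)-\int_0^tLf(X_s)\,ds\qquad(t\ge0)
\end{equation}
is a martingale for each symmetric polynomial $f$.

This includes both descriptions of the process used in \cite{V1}. For any $A_N$-valued solution of (\ref{sde}),
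It\^o's formula shows that $M^f$ is a Brownian integral with a bounded integrand. For the Feller diffusions with generator $L$
in \cite{RR}, the martingale property is Dynkin's formula. The process may hit $\partial A_N$. Normal reflection in the angles
$\theta_i=\arccos x_i$ adds no term to (\ref{dynkin}), because $f(\cos\theta_1,\ldots,\cos\theta_N)$ is even with respect to
each wall and thus has normal derivative zero there.
\end{jacobi-processes}

\section{Processes starting at the zeros of a Jacobi polynomial}

Call a polynomial in $x_1,\ldots,x_N$ \emph{multiaffine} if it has degree at most one in each variable, and
let $V$ be the space of real symmetric multiaffine polynomials. The elementary symmetric polynomials
$e_0=1,e_1,\ldots,e_N$ form a basis of $V$. For $f\in V$ we have $\partial_i^2f=0$, and hence
\begin{equation}\label{first-order}
Lf=\kappa Hf=\kappa\sum_{i=1}^Nb_i\,\partial_if.
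\end{equation}

\begin{lemma}\label{invariance}
$LV\subset V$.
\end{lemma}

\begin{proof}
Let $f\in V$. We check that each summand in (\ref{pairs}) is multiaffine. The polynomial $\partial_if$ is multiaffine and does not
involve $x_i$. So $\tau(x_i)\partial_if$ is multiaffine, and the numerator of $D_{ij}f$ has degree at most two in $x_i$, at most two in $x_j$,
and at most one in every other variable. Division by $x_i-x_j$ lowers each of the first two degrees by one.
\end{proof}

\begin{lemma}[Stieltjes]\label{equilibrium}
$b_i(z)=0$ for $i=1,\ldots,N$.
\end{lemma}

\begin{proof}
Write $P(y)=(y-z_i)Q(y)$. Then
$P''(z_i)/P'(z_i)=2Q'(z_i)/Q(z_i)=2\sum_{j\ne i}(z_i-z_j)^{-1}$. Now put $y=z_i$ in (\ref{jacobi-ode}) and divide by $P'(z_i)$.
\end{proof}

These two lemmas give Theorem 4.5 of \cite{V1}:

\begin{theorem}\label{main}
Let $\kappa,p,q,\alpha,\beta$ be as in (\ref{parameters}), and let $(X_t)_{t\ge0}$ be a Jacobi process with $X_0=z$.
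Then $\mathbb Ef(X_t)=f(z)$ for all $f\in V$ and $t\ge0$. In particular,
\begin{equation}\label{main-1}
\mathbb E\Bigl(\prod_{i=1}^N(y-X_{t,i})\Bigr)=\frac1{l_N}P_N^{(\alpha,\beta)}(y)\qquad(y\in\mathbb R),
\end{equation}
and, for $n=0,\ldots,N$,
\begin{align}\label{main-2}
&\mathbb E\,e_n(X_t)=e_n(z)\\
&\quad=\frac{2^N}{\binom{2N+\alpha+\beta}{N}}\sum_{l=N-n}^N(-1)^{N-l}\binom Nl\binom l{N-n}
\frac{(N+\alpha+\beta+1)_l(\alpha+l+1)_{N-l}}{N!\,2^l}.\notag
\end{align}
\end{theorem}

\begin{proof}
Define linear forms $m_t$ on $V$ by $m_t(f):=\mathbb Ef(X_t)-f(z)$. For $f\in V$ we have $Lf\in V$ by
Lemma \ref{invariance}, and $Lf(z)=0$ by (\ref{first-order}) and Lemma \ref{equilibrium}. Taking expectations in (\ref{dynkin}), we get
$$m_t(f)=\int_0^t\mathbb E\,Lf(X_s)\,ds=\int_0^tm_s(Lf)\,ds.$$
This is a homogeneous linear differential equation in the finite-dimensional space $V^*$ with initial value $m_0=0$.
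Hence $m_t=0$ for all $t$.

The choice $f(x)=\prod_i(y-x_i)$ gives (\ref{main-1}). Finally, $(-1)^ne_n(z)$ is the coefficient of $y^{N-n}$ in $P/l_N$,
so (\ref{main-2}) follows by expanding $(y-1)^l$ in (\ref{jacobi-sum}).
\end{proof}

\begin{example}
For $N=1$, the space $V$ consists of the affine functions, and the drift is $-\kappa(p+q)(x-z)$ with $z=(p-q)/(p+q)$.
The equation in the proof is $u'=-\kappa(p+q)u$ for $u(t)=\mathbb EX_t-z$.
\end{example}

\section{Martingales and Aomoto's formula}

The martingales of \cite[Proposition 3.2]{V1} were not needed above. To obtain them, it suffices to find the diagonal of the matrix of $H$ on $V$.
The formulation in \cite{V1} arises from ours by the time change $t\mapsto t/\kappa$.

\begin{proposition}\label{martingales}
Assume (\ref{parameters}), and put $r_n:=n(p+q-n+1)$. Then $0=r_0<r_1<\ldots<r_N$, and $V$ has a basis
$$\varphi_n=e_n+\sum_{l=1}^nc_{n,l}\,e_{n-l}\qquad(n=0,\ldots,N),$$
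independent of $\kappa$, with $H\varphi_n=-r_n\varphi_n$. For each Jacobi process, with any starting point in $A_N$, the processes
$(e^{\kappa r_nt}\varphi_n(X_t))_{t\ge0}$ are martingales.
\end{proposition}

\begin{proof}
The operator $H$ does not involve $\kappa$, preserves $V$, and does not raise the total degree. It is therefore triangular in the basis $e_0,\ldots,e_N$,
and its $n$-th diagonal entry is the coefficient of $x_1\cdots x_n$ in $He_n$.
For $i<j$ write $e_n=A+B(x_i+x_j)+Cx_ix_j$, where $A,B,C$ do not involve $x_i,x_j$. Then
$$D_{ij}e_n=-C-B(x_i+x_j)-Cx_ix_j=A-C-e_n.$$
The coefficient of $x_1\cdots x_n$ in this polynomial is $-1$ if $i\le n$, and $0$ otherwise. By (\ref{pairs}), the diagonal entry is
$$-\sum_{i=1}^n\bigl(\alpha+\beta+2+2(N-i)\bigr)=-r_n.$$
All terms of this sum are positive. So the $r_n$ increase strictly, and the eigenvectors $\varphi_n$ exist.

By (\ref{first-order}), $L\varphi_n=-\kappa r_n\varphi_n$. Integration by parts in (\ref{dynkin}) now gives
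$$e^{\kappa r_nt}\varphi_n(X_t)=\varphi_n(X_0)+\int_0^te^{\kappa r_ns}\,dM_s^{\varphi_n}.$$
This local martingale is bounded on bounded time intervals, and hence it is a martingale.
\end{proof}

Aomoto's formula is obtained in \cite{V1} by letting $t\to\infty$. We avoid the convergence to equilibrium by an integration
by parts, a device which goes back to \cite{A}.

\begin{corollary}\label{aomoto}
Let $\kappa>0$ and $\alpha,\beta>-1$, and let $X$ be a random variable in $A_N$ whose density is proportional to (\ref{weight}).
Then $\mathbb Ef(X)=f(z)$ for all $f\in V$. In particular, (\ref{main-1}) and (\ref{main-2}) hold with $X$ in place of $X_t$.
\end{corollary}

\begin{proof}
Put $g_i:=(1-x_i^2)w$. Logarithmic differentiation gives $\partial_ig_i=\kappa b_iw$ almost everywhere on $[-1,1]^N$.
This function is integrable, since $w$ is integrable and
$$\frac{g_i(x)}{|x_i-x_j|}\le \mathrm{const}\cdot|x_i-x_j|^{2\kappa-1}\prod_{l\ne i}(1-x_l)^{\kappa(\alpha+1)-1}(1+x_l)^{\kappa(\beta+1)-1}.$$
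When the other variables are fixed in $]-1,1[$, the function $g_i$ is continuous in $x_i\in[-1,1]$, smooth outside a finite set, and zero at $\pm1$.
For $f\in V$, the factor $\partial_if$ does not involve $x_i$, and so $b_iw\,\partial_if$ has integral zero over $[-1,1]^N$.
Summation over $i$ and symmetry give $\mathbb E\,Hf(X)=0$. Also $Hf(z)=0$ by Lemma \ref{equilibrium}.
Thus $\mathbb E\varphi_n(X)=0=\varphi_n(z)$ for $n=1,\ldots,N$. Together with $\varphi_0=1$, these polynomials span $V$.
\end{proof}

\section{Existence of the processes for all parameters}

Demni \cite[Theorem 2.1]{Dem} solves (\ref{sde}) under the condition $p,q>N-1+1/\kappa$, whereas Theorem \ref{main}
is stated, as in \cite{V1}, for $p,q>N-1$. We close by checking that a Jacobi process in the sense of Section 2
exists in this whole range. We make no assertion about strong solutions of (\ref{sde}) there.

We use the following form of the Hille--Yosida theorem; see Theorems 4.2.2 and 4.2.7 of \cite{EK}. Let $E$ be a compact metric space, and let
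$G$ be a densely defined operator on $C(E)$ with $G1=0$. Suppose that $Gf(x)\le0$ whenever $f$ attains its maximum at $x$, and that $I-G$ has dense range.
Then the closure of $G$ generates a Feller semigroup, and there is an associated c\`adl\`ag Markov process for each starting point.

\begin{proposition}
For all parameters as in (\ref{parameters}) and each $x_0\in A_N$, there is a Jacobi process with $X_0=x_0$.
\end{proposition}

\begin{proof}
We apply this theorem to $L$ on the symmetric polynomials, which are dense in $C(A_N)$ by the Stone--Weierstrass theorem.
Let a symmetric polynomial $f$ attain its maximum over $A_N$, and thus over $[-1,1]^N$, at $x$. At this point,
$$(1-x_i^2)\partial_i^2f\le0,\qquad(1-x_i^2)\partial_if=0,\qquad x_i\partial_if\ge0\qquad(i=1,\ldots,N).$$
Since $\tau(1)<0<\tau(-1)$, we get $\tau(x_i)\partial_if(x)\le0$. If $x_i\ne x_j$, then $D_{ij}f(x)=0$. If $x_i=x_j$,
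we apply $\partial_i-\partial_j$ to the numerator in (\ref{pairs}) and find
$$2D_{ij}f(x)=(1-x_i^2)(\partial_i-\partial_j)^2f(x)-2x_i\partial_if(x)-2x_j\partial_jf(x)\le0.$$
Hence $Lf(x)\le0$.

Applied to $f$ and $-f$, this shows that $f=Lf$ forces $f=0$. So $I-L$ is injective, and therefore surjective, on the finite-dimensional space of symmetric polynomials
of degree at most $d$, for each $d$. Its range is thus dense. The resulting Feller process satisfies (\ref{dynkin}) by Dynkin's formula.
\end{proof}

\end{document}
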